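\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{property}{Property}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ii}{\mathrm i}
\newcommand{\loi}{\stackrel{\mathcal L}{\longrightarrow}}

\title{\bf A short proof of the central limit theorem for the multidimensional increment ratio statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bardet and Dola (2012) proved a central limit theorem for a vector of increment ratio (IR) estimators of the memory parameter of a stationary Gaussian process. We derive this theorem from one bound on a spectral density and Gaussian integration by parts. No Hermite expansion, cumulant estimate or rate of decay of covariances is used, and the spectral density need not be differentiable. The argument comes with an error bound, which we apply to the adaptive version of the theorem. That version is shown to be false as originally stated, and is proved under explicit non-degeneracy conditions.
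\end{abstract}

\section{Introduction}
A stationary time series has memory parameter $d\in(-1/2,1/2)$ when its spectral density behaves like $c_0|\lambda|^{-2d}$ at the origin. Surgailis {\it et al.} (2008) proposed to estimate $d$ from the IR statistic, an average of bounded ratios of block sums of length $m$, and proved its asymptotic normality for Gaussian series. The main theorem of Bardet and Dola (2012), referred to below as BD, is the joint central limit theorem (CLT) for the estimators computed with the windows $m,2m,\dots,pm$. From it they derive a least squares estimator, a goodness-of-fit test and data-driven versions of both. Bardet and Dola (2016) consider nonstationary series.

The proof in BD relies on the machinery of Surgailis {\it et al.} (2008): decay estimates for covariances, a truncated Hermite expansion, and bounds for cumulants of all orders. The bias is then obtained by expanding oscillatory integrals in three regimes. The general CLT of Bardet and Surgailis (2013) for Gaussian subordinated arrays is also based on cumulants. It does not apply directly, since it asks for a bounded sum of squared correlations, and here this sum grows like $m$.

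Our proof starts from a different observation. The Gaussian vectors entering the statistic have spectral densities bounded by $Cm$, so their covariance matrix has norm at most $Cm$. This bound does two things. Firstly, it allows us to smooth the ratio, uniformly in $m$ and in the sample size $N$. Secondly, it shows that the smoothed statistic has a bounded gradient and a Hessian of order $\sqrt{m/N}$, and such a function of a Gaussian vector is nearly Gaussian. The limiting covariance follows from Parseval's identity, and the bias from a single inequality.

The general tools are known, and are gathered with proofs in Lemma \ref{gauss}. The variance bound is of the kind studied by Be\'ska and Ciesielski (2006) and Veraar (2009). The normal approximation is a simple form of the second order Poincar\'e inequality of Chatterjee (2009), which Nourdin {\it et al.} (2009) applied to smooth functions of stationary Gaussian processes. The covariance bound is a special case of Lemma 1 of Arcones (1994). The formula for the mean of the statistic and the rescaling towards fractional Brownian motion are due to Surgailis {\it et al.} (2008).

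Section \ref{main} states the main theorem. Section \ref{adapt} deals with the data-driven window and is not needed for that theorem. Section \ref{proofs} contains the proofs.

\section{Limit theorems for a vector of increment ratio statistics}\label{main}
Fix $-1/2<d<1/2$, $\beta>0$ and an integer $p\ge1$. The following assumption is in force throughout.

\medskip\noindent
{\bf Assumption $A(d,\beta)$:} {\em $(X_t)_{t\in\mathbb Z}$ is a stationary Gaussian sequence whose spectral density satisfies, for some $c_0>0$ and uniformly in $0<|\lambda|<\pi$,}
\[
f(\lambda)=c_0|\lambda|^{-2d}+O(|\lambda|^{\beta-2d}).
\]
\begin{rem}
Assumption $S(d,\beta)$ of BD is stronger. It also requires $|f'(\lambda)|\le C|\lambda|^{-2d-1}$ and, for some $c_1\in\R$ and $\varepsilon>0$,
\begin{equation}\label{second}
f(\lambda)=c_0|\lambda|^{-2d}+c_1|\lambda|^{\beta-2d}+O(|\lambda|^{\beta+\varepsilon-2d}).
\end{equation}
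\end{rem}
\noindent Put $\psi(x,y):=|x+y|/(|x|+|y|)$, with $\psi(0,0):=1$, and $D_m(k):=\sum_{t=k+1}^{k+m}(X_{t+m}-X_t)$. The IR statistic and its normalized version are
\[
IR_N(m):=\frac1{N-3m}\sum_{k=0}^{N-3m-1}\psi\big(D_m(k),D_m(k+m)\big),\qquad
G_N(m):=\sqrt{\frac Nm}\,\big(IR_N(m)-\E\, IR_N(m)\big).
\]
Our first result holds for windows that need not be related to each other.

\begin{property}\label{approx}
Fix $u_1,\dots,u_\nu\in\R$. There is a constant $C$ such that, for all $N$ and all positive integers $n_1,\dots,n_\nu\le N/4$, the variable $G:=\sum_ju_jG_N(n_j)$ satisfies $\Var\,G\le C$ and
\[
\big|\E e^{\ii tG}-e^{-t^2\Var(G)/2}\big|\le C(1+t^2)\big(\max_j n_j/N\big)^{1/14},\qquad t\in\R.
\]
\end{property}
\noindent Let $B$ be a fractional Brownian motion with Hurst index $d+1/2$, and set
\[
Z_j(\tau):=B(\tau+2j)-2B(\tau+j)+B(\tau),\qquad \eta_j(\tau):=\psi\big(Z_j(\tau),Z_j(\tau+j)\big),
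\]
\[
\Gamma_p(d):=\Big(\int_\R\Cov\big(\eta_j(\tau),\eta_l(0)\big)\,d\tau\Big)_{1\le j,l\le p}.
\]
\begin{property}\label{mclt}
These integrals converge absolutely. As $m\to\infty$ and $N/m\to\infty$,
\[
\sqrt{\frac Nm}\,\big(IR_N(jm)-\E\, IR_N(jm)\big)_{1\le j\le p}\loi\mathcal N(0,\Gamma_p(d)),
\]
and the covariance matrices converge as well.
\end{property}
\noindent The limit of the mean is $\Lambda_0(d):=\Phi(\theta(d))$, where
\[
\Phi(\theta):=\frac2\pi\arctan\theta+\frac\theta\pi\log(1+\theta^{-2}),\qquad
\theta(d):=\sqrt{\frac{1+\rho(d)}{1-\rho(d)}},\qquad
\rho(d):=\frac98\cdot\frac{1-9^{d-1/2}}{1-4^{d-1/2}}-2 .
\]
Here $\rho(d)$ is the correlation of $Z_1(0)$ and $Z_1(1)$. These formulas define the function $\Lambda_0$ of BD, which is smooth on $[-1/2,3/2)$. Its derivative is positive. Indeed $\Phi'(\theta)=\pi^{-1}\log(1+\theta^{-2})$, and the logarithmic derivative of $\rho+2$ is $[\chi(t\log4)-\chi(t\log9)]/t$, where $t=1/2-d$ and $\chi(y)=y/(e^y-1)$ has a negative derivative. Let
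\[
\widehat d_N(m):=\Lambda_0^{-1}(IR_N(m)),\qquad b:=\beta\wedge(2d+1),\qquad \alpha^*:=\frac1{1+2b}=\frac1{1+2\beta}\vee\frac1{4d+3}.
\]
We can now state Theorem 1 of BD, under the weaker Assumption $A(d,\beta)$.

\begin{thm}\label{clt}
If $m\sim CN^\alpha$ with $C>0$ and $\alpha^*<\alpha<1$, then the $\widehat d_N(jm)$ are defined with probability tending to one, and
\[
\sqrt{\frac Nm}\,\big(\widehat d_N(jm)-d\big)_{1\le j\le p}\loi\mathcal N(0,\Sigma(d)),\qquad \Sigma(d):=\Lambda_0'(d)^{-2}\,\Gamma_p(d).
\]
\end{thm}
\noindent The remaining statements involve $\Gamma_p^{-1}$. For them only, we adopt the standing assumption of BD that $\Gamma_p$ is positive definite on $(-1/2,1/2)$. Define
\[
Q_N(m):=\min_{a\in\R}\ \big(\widehat d_N(jm)-a\big)_{1\le j\le p}'\ \Sigma\big(\widehat d_N(m)\big)^{-1}\,\big(\widehat d_N(jm)-a\big)_{1\le j\le p},
\]
and let $\widetilde d_N(m)$ be the minimizing value of $a$. We set $Q_N(m):=+\infty$ when the formula has no meaning, that is, when $3pm\ge N$, some $\widehat d_N(jm)$ is undefined, or $|\widehat d_N(m)|\ge1/2$. A non-integer $m$ is replaced by $[m]$. Let $J:=(1,\dots,1)'\in\R^p$.

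\begin{prop}\label{test}
Under the conditions of Theorem \ref{clt}, and for $p\ge2$,
\begin{equation}\label{gls}
\sqrt{\frac Nm}\,\big(\widetilde d_N(m)-d\big)\loi\mathcal N\big(0,(J'\Sigma(d)^{-1}J)^{-1}\big)\qquad\mbox{and}\qquad \frac Nm\,Q_N(m)\loi\chi^2(p-1).
\end{equation}
\end{prop}

\section{The estimator and the test with a data-driven window}\label{adapt}
Let $p\ge3$. The procedure of BD selects an integer $\widehat k$ minimizing $Q_N(e^k)$ over $2\le k\le\log[N/p]$, and then enlarges the window slightly:
\[
\widehat\alpha_N:=\frac{\widehat k}{\log N},\qquad
\widetilde m_N:=e^{\widehat k}\,(\log N)^{6\widehat\alpha_N/((p-2)(1-\widehat\alpha_N))}.
\]
Their Theorem 2 and Proposition 3 assert that (\ref{gls}) holds with $m=\widetilde m_N$. The criterion rejects a small window by detecting that the bias varies between $m$ and $pm$, so this variation has to be present. Put
\[
r(\lambda):=\frac{f(\lambda)}{4\sin^2(\lambda/2)}\,{\bf 1}_{|\lambda|<\pi}-c_0|\lambda|^{-2d-2},
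\]
and consider two conditions.

\medskip\noindent
{\bf Condition (B):} {\em If $\beta\le2d+1$, then (\ref{second}) holds with $c_1\ne0$. If $\beta>2d+1$, then $\int_\R r\ne0$.}

\smallskip\noindent
{\bf Condition (I):} {\em For each integer $k\ge2$, the numbers $\E\, IR_N(j[e^k])$, $1\le j\le p$, which do not depend on $N$, are not all equal.}

\begin{rem}
Condition (B) is already used in BD. For $\beta\le2d+1$ they do not state $c_1\neq0$, but their argument needs the leading coefficient of the bias, a multiple of $c_1$, to be nonzero. For $\beta>2d+1$ they assume one of two inequalities, which together read $|a-a'|\,|\int r_0|>(a+a')\,e_0$. Here $r_0$ is $r$ computed from the first two terms of (\ref{second}), $e_0$ is the bound on $|\int(r-r_0)|$ given by the remainder, and $a,a'$ are their positive constants $\frac56C_{41}(-2d)$ and $C_{61}(-2d)$. This implies $\int r\ne0$.
\end{rem}
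\noindent Condition (I) is new, and the adaptive theorem fails without it.

\begin{prop}\label{counter}
For each $d\in(0,1/2)$ there is a process satisfying Assumption $S(d,2d)$ of BD, with $c_1>0$, for which $\widetilde d_N(\widetilde m_N)$ does not converge to $d$ in probability.
\end{prop}
\noindent Write $\iota:=1$ if $\beta=2d+1$ and $\iota:=0$ otherwise, and let $k^*:=[\alpha^*(\log N+2\iota\log\log N)]$.

\begin{thm}\label{adaptive}
Under Conditions (B) and (I), $\widehat k-k^*$ is bounded in probability, and both limits in (\ref{gls}) hold with $m=\widetilde m_N$.
\end{thm}
\begin{rem}
It follows that $N^{b/(1+2b)}(\log N)^{-a}\,|\widetilde d_N(\widetilde m_N)-d|\to0$ in probability if and only if $a>\frac3{2(p-2)b}+\iota\alpha^*$. For $\beta<2d+1$ this improves the range $a>\frac{2(1+3\beta)}{(p-2)\beta}$ given in BD. For $\beta=2d+1$ it corrects that range when $p$ is large. The proof uses Condition (I) for finitely many $k$ only, so it can be dropped if the grid starts at some $k_N\to\infty$ with $k_N=o(\log N)$.
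\end{rem}

\section{Proofs}\label{proofs}
We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $\|\cdot\|$ for the operator norm. The positive constants $c,C$ depend neither on $N$ nor on the windows. We first put the statistic in a convenient form.

\medskip\noindent
{\bf Standardization.} The vector $V_m(k):=\big(D_m(k)+D_m(k+m),\,D_m(k)-D_m(k+m)\big)'$ has independent centered coordinates. Dividing them by their standard deviations $s_m^+,s_m^->0$ gives a standard Gaussian vector $U_m(k)$ in $\R^2$. Since $|x|+|y|=|x+y|\vee|x-y|$,
\begin{equation}\label{std}
\psi\big(D_m(k),D_m(k+m)\big)=g_{\theta_m}(U_m(k)),\qquad g_\theta(x,y):=1\wedge\theta|x/y|,\qquad\theta_m:=s_m^+/s_m^- .
\end{equation}
{\bf Spectral bounds.} Let $P_\pm(x):=(e^{\ii x}-1)^2(1\pm e^{\ii x})$ and $P:=(P_+,P_-)'$. The transfer function of $V_m(k)$ is $e^{\ii(k+1)\lambda}P(m\lambda)/(e^{\ii\lambda}-1)$. With $x=m\lambda$ we get
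\begin{equation}\label{spec}
\Cov\big(V_{jm}(k),V_{lm}(0)\big)=m^{2d+1}\int_\R e^{\ii kx/m}P(jx)P(lx)^*\,w_m(x)\,dx,\qquad
w_m(x):=\frac{f(x/m)\,{\bf 1}_{|x|<\pi m}}{4m^{2d+2}\sin^2(x/2m)}.
\end{equation}
For a suitable normalization of $B$, the covariances of the variables $Z_j(\tau)\pm Z_j(\tau+j)$ are given by the same integral, with $\tau$ in place of $k/m$ and $w(x):=c_0|x|^{-2d-2}$ in place of $w_m$. The ratio $w_m/w$ is a fixed bounded function of $\lambda=x/m$, equal to $1+O(|\lambda|^{\beta\wedge2})$ near $0$. Therefore
\begin{equation}\label{wm}
|w_m(x)-w(x)|\le C|x/m|^\gamma\,w(x)\qquad(x\ne0,\ 0\le\gamma\le\beta\wedge2).
\end{equation}
Let $\kappa(x):=(1\wedge x^4)|x|^{-2d-2}$. Then $|P|^2w\le C\kappa$, $\kappa\le1\wedge|x|^{-1}$, and $|x|^\gamma\kappa$ is integrable for $0\le\gamma<2d+1$. Integrating (\ref{wm}) against $|P_\pm|^2$ gives, for every $0\le\gamma<b$,
\begin{equation}\label{bias}
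m^{-2d-1}(s_m^\pm)^2=\int_\R|P_\pm|^2w+O(m^{-\gamma}),\qquad\mbox{hence}\qquad\theta_m=\theta(d)+O(m^{-\gamma}).
\end{equation}
In particular $(s_m^\pm)^2\ge cm^{2d+1}$. Together with $w_m\le Cw$, this gives the key bound:
\begin{equation}\label{key}
\mbox{each coordinate of $(U_m(k))_k$ has spectral density at most }Cm\,\kappa(m\lambda)\le Cm .
\end{equation}
So the covariance matrix of $(U_m(0),\dots,U_m(n))$ has operator norm at most $Cm$, for every $n$.

\begin{lemma}\label{gauss}
Let $\xi$ be a standard Gaussian vector in $\R^N$.
\begin{enumerate}
\item[(i)] Let $A_1\xi,\dots,A_n\xi$ be standard Gaussian vectors in $\R^2$ whose joint covariance matrix has norm at most $K$. For every square integrable $g$, $\Var\sum_kg(A_k\xi)\le Kn\,\Var\, g(A_1\xi)$.
\item[(ii)] Let $F$ be smooth, with $|\nabla F|\le a_1$ and $\|\nabla^2F\|\le a_2$. If $F(\xi)$ has mean $0$ and variance $\sigma^2$, then $|\E e^{\ii tF(\xi)}-e^{-\sigma^2t^2/2}|\le a_1a_2t^2$.
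\item[(iii)] Let $U,V$ be jointly Gaussian standard vectors in $\R^2$ with cross-covariance matrix $R$. If $g,\tilde g:\R^2\to[0,1]$ are even, then $|\Cov(g(U),\tilde g(V))|\le C|R|^2$, with an absolute constant $C$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{gauss}]
Take independent copies $\zeta,\zeta_1,\zeta_2$ of $\xi$, and put $\xi_s:=\sqrt s\,\zeta+\sqrt{1-s}\,\zeta_1$ and $\tilde\xi_s:=\sqrt s\,\zeta+\sqrt{1-s}\,\zeta_2$. For smooth $F,H$ with bounded gradients, differentiating $\E F(\xi_s)H(\tilde\xi_s)$ in $s$ and integrating by parts gives the classical identity (see Bobkov {\it et al.}, 2001)
\begin{equation}\label{ibp}
\Cov\big(F(\xi),H(\xi)\big)=\int_0^1\E\big[\nabla F(\xi_s)\cdot\nabla H(\tilde\xi_s)\big]\,ds .
\end{equation}
Conditioning on $\zeta$, we obtain
\begin{equation}\label{var}
\Var\, F(\xi)=\int_0^1\E\,\big|\E[\nabla F(\xi_s)\mid\zeta]\big|^2ds\le\sup|\nabla F|^2 .
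\end{equation}
(i) By density we may take $g$ smooth with compact support. The hypotheses say that $|A_k'y|=|y|$ and $|\sum_kA_k'y_k|^2\le K\sum_k|y_k|^2$. Choose $y_k=\E[\nabla g(A_k\xi_s)\mid\zeta]$, take expectations and integrate in $s$. By (\ref{var}), the left side becomes $\Var\sum_kg(A_k\xi)$ and the right side $K\sum_k\Var\, g(A_k\xi)$.

\smallskip\noindent
(ii) Let $T_s:=\nabla F(\xi_s)\cdot\nabla F(\tilde\xi_s)$, so that $\int_0^1\E T_s\,ds=\sigma^2$. As a function of $(\zeta,\zeta_1,\zeta_2)$, $T_s$ has gradient bounded by $2a_1a_2$. Hence $\E|T_s-\E T_s|\le2a_1a_2$ by (\ref{var}). For $\phi(t):=\E e^{\ii tF(\xi)}$, identity (\ref{ibp}) with $H=e^{\ii tF}$ gives
\[
\phi'(t)=-t\int_0^1\E\big[T_s\,e^{\ii tF(\tilde\xi_s)}\big]ds,\qquad\mbox{so}\qquad|\phi'(t)+\sigma^2t\,\phi(t)|\le2a_1a_2|t| .
\]
Integrating the derivative of $e^{\sigma^2t^2/2}\phi(t)$ gives the claim.

\smallskip\noindent
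(iii) We may assume $|R|\le1/2$. The density $p_R$ of $(U,V)$ then has second derivatives in $R$ that are bounded in $L^1(\R^4)$. By evenness the covariance equals $\frac12\iint g(x)\tilde g(y)(p_R+p_{-R}-2p_0)(x,y)\,dx\,dy$, which is $O(|R|^2)$ by Taylor's formula.
\end{proof}

\begin{proof}[Proof of Property \ref{approx}]
Write the centered sample as a linear image of a standard Gaussian vector $\xi$. For a given $m\le N/4$ we then have $U_m(k)=A_k\xi$, and Lemma \ref{gauss}(i) applies with $K=Cm$ by (\ref{key}). Up to centering,
\[
G_N(m)=a\sum_kg(A_k\xi),\qquad g:=g_{\theta_m},\qquad a:=\frac{\sqrt{N/m}}{N-3m}\le\frac4{\sqrt{Nm}} .
\]
Since $a^2KN\le C$, we get $\Var\, G_N(m)\le C$.

\smallskip\noindent
{\bf Step 1: smoothing.} Let $g^\delta$ be the convolution of $g$ with a fixed smooth probability density on the unit disc, rescaled to radius $\delta\le1$. Then $|\nabla g^\delta|\le C\delta^{-1}$ and $\|\nabla^2g^\delta\|\le C\delta^{-2}$. The function $g$ is homogeneous of degree $0$, and it is Lipschitz on the unit circle uniformly in $m$, by (\ref{bias}). Thus $|g-g^\delta|^2(z)\le|g-g^\delta|(z)\le C\delta/|z|$, and $1/|z|$ is integrable for the Gaussian law on $\R^2$. Define $G_N^\delta(m)$ like $G_N(m)$, with $g^\delta$ in place of $g$. Lemma \ref{gauss}(i) gives
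\[
\E\big(G_N(m)-G_N^\delta(m)\big)^2\le C\delta .
\]
{\bf Step 2: normal approximation.} The gradient and the Hessian of $G_N^\delta(m)$ with respect to $\xi$ satisfy
\[
\Big|a\sum_kA_k'\nabla g^\delta(A_k\xi)\Big|\le\frac{Ca\sqrt{KN}}\delta\le\frac C\delta,\qquad
\Big\|a\sum_kA_k'\nabla^2g^\delta(A_k\xi)A_k\Big\|\le\frac{CaK}{\delta^2}\le\frac C{\delta^2}\sqrt{\frac mN}.
\]
Let $n:=\max_jn_j$. Apply Lemma \ref{gauss}(ii) to $\sum_ju_jG_N^\delta(n_j)$, and return to $G$ by Step 1:
\[
\big|\E e^{\ii tG}-e^{-t^2\Var(G)/2}\big|\le C(1+t^2)\big(\delta^{1/2}+\delta^{-3}\sqrt{n/N}\big).
\]
Choose $\delta=(n/N)^{1/7}$.
\end{proof}

\begin{proof}[Proof of Property \ref{mclt}]
By Property \ref{approx}, it suffices to prove that the covariances converge. Fix $j,l$. By (\ref{spec})--(\ref{bias}),
\[
R_m(\tau):=\Cov\big(U_{jm}([m\tau]),U_{lm}(0)\big)=\int_{-\pi m}^{\pi m}e^{\ii[m\tau]x/m}h_m(x)\,dx,
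\]
where the matrices $h_m$ satisfy $|h_m|\le C\kappa$ and converge pointwise to a limit $h$. Hence $R_m(\tau)$ tends to $R(\tau):=\int e^{\ii\tau x}h(x)dx$, the corresponding correlation matrix for $B$. As $g_\theta(z)$ is bounded, and continuous in $(\theta,z)$ for $z\neq0$,
\[
\gamma_m(\tau):=\Cov\big(g_{\theta_{jm}}(U_{jm}([m\tau])),\,g_{\theta_{lm}}(U_{lm}(0))\big)\longrightarrow\Cov\big(\eta_j(\tau),\eta_l(0)\big).
\]
By stationarity, $\frac Nm\Cov(IR_N(jm),IR_N(lm))=\int_\R\pi_N\gamma_m$, where $\pi_N(\tau)$ is the number of pairs of indices at lag $[m\tau]$, multiplied by $N/((N-3jm)(N-3lm))$. These weights are bounded and tend to $1$ pointwise. Lemma \ref{gauss}(iii) gives $|\gamma_m|\le C|R_m|^2$. Parseval's identity, for series and then for integrals, gives
\[
\int_\R|R_m|^2=2\pi\int_{-\pi m}^{\pi m}|h_m|^2\longrightarrow2\pi\int_\R|h|^2=\int_\R|R|^2<\infty .
\]
The dominating functions thus converge pointwise and in integral, and the generalized dominated convergence theorem concludes the proof.
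\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
The ratio of the coordinates of $U_m(k)$ is a standard Cauchy variable. By (\ref{std}) and (\ref{bias}), for every $0\le\gamma<b$,
\[
\E\, IR_N(m)=\frac2\pi\int_0^\infty\frac{1\wedge\theta_mx}{1+x^2}\,dx=\Phi(\theta_m)=\Lambda_0(d)+O(m^{-\gamma}).
\]
Since $\alpha>1/(1+2b)$, we can choose $\gamma<b$ with $\sqrt{N/m}\;m^{-\gamma}\to0$. We may therefore center at $\Lambda_0(d)$ in Property \ref{mclt}, and the Delta-method gives the theorem.
\end{proof}

\noindent The main theorem is now proved. The rest of this section concerns the least squares and adaptive procedures.

\begin{proof}[Proof of Proposition \ref{test}]
In the proof of Property \ref{mclt}, $h$ is continuous in $d$ and $|h|\le C\kappa$. The constant is uniform in $d\in(-1/2,1/2)$, because the integrals $\int|P_\pm|^2|x|^{-2d-2}dx$ are bounded below. The same passage to the limit shows that $\Gamma_p$ is continuous, and its entries are bounded by $C\int\kappa^2\le4C$. So $\Sigma$ is continuous and bounded on $(-1/2,1/2)$.

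Let $\mathcal Q(y)$ and $\mathcal A(y)$ be the minimum and the minimizer of $a\mapsto(y-aJ)'\Gamma_p(d)^{-1}(y-aJ)$. If $v\to0$ and $Y_N:=v^{-1}(IR_N(jm)-\Lambda_0(d))_{j\le p}$ is bounded in probability, the Delta-method gives
\begin{equation}\label{lin}
v^{-2}Q_N(m)=\mathcal Q(Y_N)+o_P(1),\qquad v^{-1}\big(\widetilde d_N(m)-d\big)=\mathcal A(Y_N)/\Lambda_0'(d)+o_P(1).
\end{equation}
For $Y\sim\mathcal N(0,\Gamma_p(d))$, projecting $\Gamma_p(d)^{-1/2}Y$ on $\Gamma_p(d)^{-1/2}J$ shows that $\mathcal Q(Y)\sim\chi^2(p-1)$ and $\mathcal A(Y)\sim\mathcal N(0,(J'\Gamma_p(d)^{-1}J)^{-1})$. Take $v=\sqrt{m/N}$.
\end{proof}

\begin{property}\label{exact}
Under Condition (B), $\mu(m):=\E\, IR_N(m)-\Lambda_0(d)\sim K_0\,m^{-b}(\log m)^\iota$ as $m\to\infty$, with $K_0\ne0$.
\end{property}
\begin{proof}[Proof of Property \ref{exact}]
The trigonometric polynomial $q:=|P_+|^2-\theta(d)^2|P_-|^2$ satisfies $\int qw=0$. Its mean value is $\bar q=4-20\,\theta(d)^2$, which is nonzero because $\theta(d)^2>\theta(-1/2)^2=1/5$. As $\theta_m^2-\theta(d)^2=\int qw_m\big/\int|P_-|^2w_m$, the bias $\mu(m)$ is equivalent to a positive multiple of
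\[
\int_\R q\,(w_m-w)=m^{-2d-1}\int_\R q(m\lambda)\,r(\lambda)\,d\lambda .
\]
If $\beta<2d+1$, then $m^\beta\int q(w_m-w)\to c_1\int q(x)|x|^{\beta-2d-2}dx$ by (\ref{second}), (\ref{wm}) and dominated convergence. The limit is a positive multiple of $c_1(\theta(d-\beta/2)^2-\theta(d)^2)\ne0$. If $\beta>2d+1$, then $r$ is integrable and $\int q(m\lambda)r(\lambda)d\lambda\to\bar q\int r$ by the Riemann--Lebesgue lemma. If $\beta=2d+1$, then $r-c_1|\lambda|^{-1}{\bf 1}_{|\lambda|<1}$ is integrable, so the same integral equals $2c_1\int_0^mq(x)\,dx/x+O(1)\sim2c_1\bar q\log m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adaptive}]
Put $m_k:=[e^k]$, $\Delta_k:=IR_N(m_k)-IR_N(2m_k)$ and $v:=(e^{k^*}/N)^{1/2}$. By the choice of $k^*$, $v\asymp e^{-bk^*}(k^*)^\iota$. By Property \ref{exact}, there is $k_0>2$ such that $|\E\Delta_k|\ge ce^{-bk}k^\iota$ for $k\ge k_0$. Since $\Sigma$ is bounded, and $|\Lambda_0(x)-\Lambda_0(y)|\le C|x-y|$ whenever $|x|<1/2$, we always have
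\begin{equation}\label{lower}
Q_N(m)\ge c\,\max_{j\le p}\big|IR_N(jm)-IR_N(m)\big|^2 .
\end{equation}
{\bf Step 1: windows far from $e^{k^*}$.} We show that for every $M>0$,
\begin{equation}\label{far}
\lim_{L\to\infty}\limsup_{N\to\infty}\sum_{k\ge k_0,\ |k-k^*|>L}\Pr\big(Q_N(m_k)\le Mv^2\big)=0 .
\end{equation}
By (\ref{lower}), the $k$-th event implies $|\Delta_k|\le M'v$, with $M'=\sqrt{M/c}$. Let $L$ be large.

\smallskip\noindent
$\bullet$ If $k<k^*-L$, then $|\E\Delta_k|\ge cv\,e^{b(k^*-k)/2}$ and $\Var\,\Delta_k\le Cv^2$. By Chebyshev's inequality these terms add up to at most $Ce^{-bL}$.

\smallskip\noindent
$\bullet$ If $k^*+L<k\le\log N-L$, the variance of $W:=\sqrt{N/m_k}\,\Delta_k$ is bounded below, by Property \ref{mclt}. The inequality of Esseen (1966), valid for any random variable, and then Property \ref{approx} give, for $0<y\le1$,
\[
\Pr(|W|\le y)\le Cy\int_{-1/y}^{1/y}|\E e^{\ii tW}|\,dt\le Cy+Cy^{-2}(m_k/N)^{1/14}.
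\]
For $y=M'v\sqrt{N/m_k}+(m_k/N)^{1/42}$ the right side is at most $Cy$. These terms add up to at most $Ce^{-L/42}$.

\smallskip\noindent
$\bullet$ At most $L$ points of the grid satisfy $k>\log N-L$, so it suffices that each such term tends to $0$. Passing to a subsequence, assume $N/m_k\to T\in[3p,\infty)$. By the convergence of correlations in the proof of Property \ref{mclt} and bounded convergence, all joint moments of the bounded pair $(IR_N(m_k),IR_N(2m_k))$ tend to those of $(F_1,F_2)$, where
\begin{equation}\label{Fj}
F_j:=\frac1{T-3j}\int_0^{T-3j}\eta_j(\tau)\,d\tau .
\end{equation}
The pair therefore converges in law. Now $Q_N(m_k)<\infty$ forces $IR_N(m_k)\le\Lambda_0(1/2)<1$, and $v\to0$. So the upper limit of the probability is at most $\Pr(F_1=F_2<1)$, which is zero by Lemma \ref{ties} below.

\smallskip\noindent
{\bf Step 2: windows close to $e^{k^*}$.} Fix $L$. For $|l|\le L$, let $n_l$ be the value of $[\widetilde m_N]$ when $\widehat k=k^*+l$. It is deterministic, and $n_l\asymp e^{k^*}(\log N)^{3/((p-2)b)}$. Set
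\[
Y_N^l:=v^{-1}\big(IR_N(jm_{k^*+l})-\Lambda_0(d)\big)_{j\le p},\qquad
W_N^l:=\sqrt{N/n_l}\,\big(IR_N(jn_l)-\Lambda_0(d)\big)_{j\le p}.
\]
By Property \ref{exact}, $\E Y_N^l$ is bounded and $\E W_N^l\to0$. By Property \ref{mclt}, their covariance matrices tend to $e^l\Gamma_p(d)$ and $\Gamma_p(d)$. Moreover, for $m\le n\le N/4$, Lemma \ref{gauss}(iii), Parseval's identity and (\ref{key}) give
\[
\big|\Cov(G_N(m),G_N(n))\big|\le\frac C{\sqrt{mn}}\sum_{k\in\mathbb Z}\big|\Cov(U_m(k),U_n(0))\big|^2\le C\sqrt{mn}\int_\R\kappa(m\lambda)\kappa(n\lambda)\,d\lambda\le C\sqrt{\frac mn}.
\]
So the $Y_N^l$ are asymptotically uncorrelated with the $W_N^{l'}$. Every subsequence has a further subsequence along which all means and covariances converge. Along it, by Property \ref{approx}, $(Y_N^l,W_N^l)_l$ tends in law to a Gaussian family $(Y^l,W^l)_l$ in which $(Y^l)_l$ is independent of $(W^l)_l$. By (\ref{lin}), $v^{-2}Q_N(m_{k^*+l})$ tends jointly to $\mathcal Q(Y^l)$.

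The variables $\mathcal Q(Y^l)$ are almost surely nonzero and distinct. Indeed, they are polynomials in a standard Gaussian vector whose quadratic parts have the distinct nonzero means $e^l(p-1)$, and a nonzero polynomial vanishes on a null set only. Hence the minimizer $\widehat l$ of $Q_N(m_{k^*+l})$ over $|l|\le L$ converges, jointly with $(W_N^l)_l$, to a function of $(Y^l)_l$. By independence,
\begin{equation}\label{random}
W_N^{\widehat l}\loi\mathcal N(0,\Gamma_p(d)).
\end{equation}
The limit does not depend on the subsequence, so (\ref{random}) holds along the whole sequence.

\smallskip\noindent
{\bf Step 3: conclusion.} For $k<k_0$, Condition (I), (\ref{lower}) and $\Var\, IR_N(jm_k)\to0$ keep $Q_N(m_k)$ away from $0$ in probability. On the other hand $Q_N(m_{k^*})=O_P(v^2)$. With (\ref{far}), this gives $\lim_L\limsup_N\Pr(\widehat k\ne k^*+\widehat l\,)=0$. The theorem follows from (\ref{random}) and from (\ref{lin}) applied to each $n_l$.
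\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
We build a long-memory process that looks like white noise at the first window $m_2=7$. Let $S$ be the Fourier partial sum of order $21p$ of $|\lambda|^{-2d}$, and let
\[
f(\lambda):=1+\delta\big(|\lambda|^{-2d}-S(\lambda)\big),\qquad 0<\delta<1/\sup|S| .
\]
This positive function satisfies $S(d,2d)$ with $c_0=\delta$ and $c_1=1-\delta S(0)>0$, so Condition (B) holds. For each $m$, the equation $\mu(m)=0$ reads $\int qw_m=0$. It is affine in $\delta$, and it fails at $\delta=0$, where $\theta_m=\theta(0)\ne\theta(d)$. We choose $\delta$ outside a countable set so that $\mu(m)\ne0$ for all $m$.

Any $21p$ consecutive observations are independent. Hence $IR_N(7j)=\Lambda_0(0)+O_P(N^{-1/2})$ for $j\le p$, and (\ref{lin}) with $0$ in place of $d$ gives $Q_N(7)=O_P(1/N)=o_P(v^2)$. Steps 1 and 2 above do not use Condition (I). They show that $v^{-2}\min_{k\ge k_0}Q_N(m_k)$ stays away from $0$ in probability. So, with probability tending to one, $\widehat k<k_0$, and then $[\widetilde m_N]=m_{\widehat k}$ for large $N$. As $\Sigma$ is bounded, $|\widetilde d_N(m_{\widehat k})-\widehat d_N(m_{\widehat k})|^2\le CQ_N(7)\to0$ in probability. Consistency would therefore force $IR_N(m_{\widehat k})\to\Lambda_0(d)$, which contradicts $\min_{k<k_0}|\mu(m_k)|>0$.
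\end{proof}

\noindent The last lemma is needed only for windows comparable to $N$. Its proof is an instance of the fibering method (see Davydov {\it et al.}, 1998).

\begin{lemma}\label{ties}
For $T>6$, the variables (\ref{Fj}) satisfy $\Pr(F_1=F_2<1)=0$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{ties}]
View $F_1-F_2$ as a functional on $C[0,T]$. Grouping the times modulo $1$, we write it as $\int_0^1\Psi_n(B^t)\,dt$, with $n=[T-t]$ and $B^t:=(B(t+i))_{0\le i\le n}$. Here $\Psi_n(y)$ is a linear combination, with nonzero coefficients, of the terms
\[
1\wedge\Big|\frac{y_i-y_{i+j}-y_{i+2j}+y_{i+3j}}{y_i-3y_{i+j}+3y_{i+2j}-y_{i+3j}}\Big|,\qquad j=1,2,\quad0\le i\le n-3j .
\]
Finitely many hyperplanes cut $\R^{n+1}$ into open cells on which each term is either identically $1$, or smaller than $1$ and equal to the ratio up to a fixed sign. No two denominators are proportional, so the poles of these ratios cannot cancel. On a cell where some term is smaller than $1$, $\Psi_n$ is thus a nonconstant rational function, and its gradient vanishes on a null set only.

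Each $B^t$ with $0<t<1$ has a density. So, almost surely, $B^t$ avoids these hyperplanes and null sets for all rational $t$. If $F_1<1$, continuity of $B$ provides a rational $t\in(0,1)$, with $T-t\notin\mathbb Z$, at which some term is smaller than $1$. Then $\partial_i\Psi_n\ne0$ near $B^t$ for some $i$. Let $\varphi\ge0$ be a smooth bump function supported close enough to $t+i$. The derivative of $F_1-F_2$ in the direction $\varphi$ has a fixed strict sign on an open ball $O\subset C[0,T]$ around the path. Hence $F_1-F_2$ has at most one zero in $O$ on each line parallel to $\varphi$.

By separability, countably many such balls cover all the paths considered. Fix one of them, with its function $\varphi$. Since $\varphi$ is smooth with compact support in $(0,T)$, it belongs to the Cameron--Martin space of $B$. Thus $B=\widetilde B+\zeta\varphi$, with $\zeta$ a nondegenerate Gaussian variable independent of $\widetilde B$. Conditioning on $\widetilde B$ gives $\Pr(B\in O,\ F_1=F_2)=0$.
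\end{proof}

\end{document}
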